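# Learning without imitation: a square-root limit on the length of behaviors built from motor motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

A winnerless competition network of $n$ neurons can store a cyclic sequence of $n$ motor motifs, and a second network can copy its synaptic couplings by observation. Here we ask how long the sequence can be before copying the couplings stops producing the behavior. The answer depends on the small tonic input $\epsilon$ received by each neuron. The teacher can perform sequences of length up to order $\epsilon^{-1}$, and the learner always acquires the couplings exponentially fast. Nevertheless, a learner started from a uniformly random state imitates the teacher only up to length of order $\epsilon^{-1/2}$. We prove that, as $n$ grows, the probability of imitation tends to one if $\epsilon n^2$ is below an absolute constant, and is at most $e^{-n/18}$ if $\epsilon n^2\ge 9$. In the second case the learner settles in a silent state, although its synapses converge to the correct values. The failure can be repaired by a single cue to one neuron, and the necessary amplitude is of order $n\epsilon$.

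## I. Introduction

Asymmetric inhibition can make neurons fire one after another in a reproducible order. This mechanism, known as winnerless competition (WLC) [1], turns a neural network into a generator of behaviors once each neuron is assigned a motor motif. Building on [2], Calvo Tapia, Tyukin, and Makarov [3] gave a rule by which one such network recovers the couplings of another. The rule works for any number $n$ of motifs.

Recovering the couplings is only part of imitation, since the learner must also reach the teacher's attractor. In [3] this step is settled by the assertion that the WLC cycle is the only attractor when the input $\epsilon$ is small. The networks simulated there have at most 13 neurons. Applications such as speech call for much longer sequences, and then the relation between $\epsilon$ and $n$ matters. We therefore ask: are there behaviors that a teacher can perform and a learner can learn exactly, but that the learner will almost never execute?

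The global dynamics of three cyclically competing species is well understood [4]. For arbitrary $n$, Afraimovich, Rabinovich, and Varona [5] gave conditions for the stability of a heteroclinic contour and for the birth of a limit cycle from it. Their results, and the extension to heteroclinic surfaces [6], describe a neighborhood of the attractor in a network of fixed size. Bick and Rabinovich [7] obtained a limit on the length of WLC sequences from the available range of inhibitory strengths. That limit concerns the storage of a sequence, while ours concerns the chance of reaching a sequence that is already stored.

Related effects occur in replicator equations, where mutation plays the role of our input. Mutation can stabilize the uniform state of an autocatalytic network [8]. In symmetric models of language learning, a stable uniform state can coexist with stable states dominated by one grammar [9, 10]. The silent state below is of this kind. Stability of a state does not, however, determine the size of its basin, a question studied for rings of phase oscillators in [11].

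In this work we determine, up to constant factors, both the longest behavior that can be stored and the longest that is imitated from a random state. The second length is the square root of the first. The main difficulty is to show that, below the threshold, a single wave of activity emerges from $n$ competing random neurons while the couplings are still changing.

## II. Neural network and learning rule

We use the model of [3]. Number the neurons in the order of the teacher's motifs, with indices modulo $n\ge3$. The states $x(t)$ of the teacher and $y(t)$ of the learner lie in $\mathbb R_+^n$ and obey

$$
\dot x=x\odot(1_n-\rho_\alpha x)+\epsilon 1_n,\qquad 
\dot y=y\odot(1_n-\rho_\gamma y)+\epsilon 1_n. \tag{1}
$$

Here $\epsilon>0$, $1_n=(1,\dots,1)^T$, and $\odot$ is the componentwise product. The matrix $\rho_\alpha$ has entries $1$ on the diagonal, $\alpha_j$ at position $(j+1,j)$, and $2$ elsewhere. The coupling $\alpha_j$ sets the duration of motif $j$.

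We assume that the order of the motifs has been identified, which the algorithm of [3] does without using $y$. The learning rule of [3] then gives

$$
\gamma_j(t)=\alpha_j+(\gamma_j(0)-\alpha_j)\exp\Big(-\int_0^t x_jx_{j+1}\,dt'\Big). \tag{2}
$$

Throughout, we fix $a\in(0,1/2)$ and allow arbitrary $\alpha,\gamma(0)\in[a,1-a]^n$. The choice $\gamma(0)=\alpha$ describes a learner that is switched on after learning has ended.

**Definition 1.** The learner *imitates* the teacher if $y(t)-x(t-t^*)\to0$ as $t\to\infty$ for some lag $t^*$.

It is convenient to put

$$
b_j=2-\gamma_j,\quad f_i(y)=y_i+b_{i-1}y_{i-1},\quad S=\sum_i y_i,\quad u=y/S .
$$

Then $b_j\in[1+a,2-a]$, and the learner's equation becomes

$$
\dot y_i=y_i\big(1-2S+f_i(y)\big)+\epsilon . \tag{3}
$$

With $\varphi=\sum_i u_if_i(u)$, this is equivalent to

$$
\dot u_i=Su_i\big(f_i(u)-\varphi\big)+\frac{\epsilon}{S}(1-nu_i),\qquad
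\dot S=S-(2-\varphi)S^2+n\epsilon . \tag{4}
$$

We write $M=\max_i y_i$ and call $\mu=M/S$ the *leading share*. Note that $0\le\varphi\le1$ and $\varphi\le3\sum_i u_i^2\le3\mu$. Hence the inequality $S\ge1/2$ is preserved, and if $n\epsilon\le1$, then eventually $S\le2$. The same relations hold for the teacher. Below, $\|\cdot\|$ is the $\ell^1$ norm and $e_j$ is the $j$th coordinate vector.

## III. Imitation of long behaviors

### A. Behaviors available to the teacher

We first need the range of $n$ in which there is a behavior to imitate.

**Theorem 1.** *There is $\nu=\nu(a)>0$ with the following property. If $n\epsilon\le\nu$, the teacher has an exponentially orbitally stable limit cycle $L$, on which the neurons $1,\dots,n$ exceed the level $0.9$ in turn. If $n\epsilon\ge16$, then every solution satisfies $\limsup_{t\to\infty}\sum_i x_i^2\le6\epsilon$.*

Appendix A contains the proof. It uses the return map method of [5], with estimates independent of $n$. Thus, for small $\epsilon$, the storage capacity is of order $\epsilon^{-1}$.

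From now on $n\epsilon\le\nu$, where $\nu(a)$ is decreased as needed, and the teacher moves on $L$ with an arbitrary phase. All coordinates are positive on $L$, so (2) gives $\gamma(t)\to\alpha$ exponentially fast.

### B. Behaviors available to the learner

**Theorem 2.** *There are an absolute constant $c_0>0$ and constants $\kappa(a)>0$, $n_0(a)$ such that the following holds. Let $n\ge n_0$, $n\epsilon\le\nu$, and let $y(0)$ be uniformly distributed in $[0,1]^n$.*

*(a) If $\epsilon n^2\le c_0$, the learner imitates the teacher with probability at least $1-n^{-\kappa}$.*

*(b) If $\epsilon n^2\ge9$, the network with couplings $\alpha$ has an asymptotically stable equilibrium $y^*$ with $\max_i y_i^*\le2/n$. The learner converges to $y^*$ with probability at least $1-e^{-n/18}$.*

The theorem is proved in Appendix B. For small $\epsilon$, throughout the range

$$
3\epsilon^{-1/2}\le n\le\nu\epsilon^{-1},
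$$

the teacher performs a stable behavior and the learner acquires exactly the same synapses, yet the learner almost always falls silent. For $\gamma(0)=\alpha$, the theorem says that the fraction of the cube attracted by $L$ drops from nearly one to nearly zero, while $L$ stays stable.

The scale $\epsilon n^2$ can be seen when all couplings equal a number $\alpha$. For small $n\epsilon$ there is a uniform equilibrium with $y_i=\bar y\approx1/(2n)$. Its nonuniform modes have eigenvalues

$$
\bar y\big(1+(2-\alpha)e^{2\pi \mathrm i k/n}\big)-\epsilon/\bar y,\qquad k=1,\dots,n-1,
$$

so it becomes stable near $\epsilon n^2=(3-\alpha)/4$.

Part (a) requires much more than the instability of this equilibrium. A long ring has room for many waves, and random initial data contain many nearly equal candidates for the first winner. We remove the global inhibition by a change of variables, after which the competition becomes a race toward a finite-time singularity. We then show that, with high probability, the leading neurons accumulate too little activity in total for two of them to remain comparable throughout the race.

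### C. Restoring the behavior by a cue

The silent learner still holds the behavior in its synapses, and a weak stimulus releases it.

**Theorem 3.** *Let $\epsilon n^2\ge9$, $n\epsilon\le\nu$, and $\gamma=\alpha$. Start the learner at $y^*+Ie_j$, where $j$ is arbitrary. If $0\le I\le n\epsilon/10$, it returns to $y^*$. If $K_1n\epsilon\le I\le1$, where $K_1$ depends only on $a$, it imitates the teacher.*

The proof is in Appendix C. Near the onset of the failure the necessary cue is only of order $\sqrt\epsilon$, whereas an active neuron has amplitude close to one.

## IV. Conclusion

The teacher–learner model has two different capacities. It stores behaviors of up to order $\epsilon^{-1}$ motifs, but a randomly initialized learner reproduces them only up to order $\epsilon^{-1/2}$. A more accurate learning rule cannot close this gap, because the failure also occurs with exact couplings. One can instead lower the input to order $n^{-2}$, or cue a single neuron after learning.

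Our results concern large networks, and the constants have not been optimized. We have not shown that the transition occurs at a single value of $\epsilon n^2$ between $c_0$ and $9$. Such a value, if it exists, may depend on the motif durations.

## Appendix A: Proof of Theorem 1

Constants here depend only on $a$. On bounded $\ell^1$ balls, the vector field with $\epsilon=0$ and its first two derivatives are bounded independently of $n$. The input has norm $n\epsilon$.

### 1. Passage near a saddle

Near $e_j$ put $v=x_{j+1}$, and let $w$ collect the other coordinates of $x-e_j$. Use the norm

$$|w|=\frac a8|w_j|+\sum_{i\ne j,j+1}|w_i|.$$

The equations have the form

$$
\dot v=G:=vE(v,w)+\epsilon,\qquad \dot w=H(v,w)+\epsilon1_{n-1},
$$

with $E(0)=1-\alpha_j$. The linear part of $H$ is $-w+Nw-2ve_j$. The matrix $N$ has nonzero entries only off the diagonal in row $j$, and these have modulus at most 2. Hence $|Nw|\le(a/4)|w|$.

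Consider the box $B_j=\{0\le v\le\ell,\ |w|\le\ell\}$, with $\ell$ small and $n\epsilon\le\ell/2$. There $a/2\le E\le1-3a/4$, $x_j>0.9$, and

$$
\frac{d|w|}{dt}\le-\Big(1-\frac a4\Big)|w|+\frac a4v+C\ell^2+n\epsilon .
$$

Thus orbits leave $B_j$ through $v=\ell$, and inside it they solve

$$dw/dv=\Phi:=(H+\epsilon1_{n-1})/G.$$

We have $\|D_wG\|/G\le C$ and $|H+\epsilon1_{n-1}|\le C\ell$. For small $\ell$, the logarithmic norm of $D_w\Phi$ is therefore at most

$$
-\frac{1-a/2}{G}\le-\frac{\omega}{v+2\epsilon},\qquad \omega=\frac{1-a/2}{1-3a/4}>1 .
$$

Fix $\ell$, and let $\Pi(v_0,w_0)$ be the value of $w$ at the exit. Integration gives $\|\partial_{w_0}\Pi\|\le C(v_0+2\epsilon)^\omega$. Moreover, $\partial_{v_0}\Pi=-(\partial_{w_0}\Pi)\Phi(v_0,w_0)$ and $|\Phi|\le C/(v_0+2\epsilon)$. Hence

$$
\|D\Pi\|\le C(v_0+2\epsilon)^{\omega-1}. \tag{A1}
$$

For $\epsilon=0$, two-species competitive exclusion gives a connection from $e_j$ to $e_{j+1}$ in their coordinate plane. Its initial part is a graph $w=W(v)$, which leaves $B_j$ at a point $q_j$. Applying the exit argument to smaller boxes gives $|W(v)|\le v$, and so $|W'|=|H|/(vE)\le C$. Since

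$$\Phi(v,W)-W'=\epsilon(1_{n-1}-W')/G,$$

we get $d|w-W|/dv\le[-(1-a/2)|w-W|+Cn\epsilon]/G$. Therefore

$$
|\Pi(v_0,w_0)-W(\ell)|\le C(v_0+2\epsilon)^\omega+Cn\epsilon . \tag{A2}
$$

### 2. The limit cycle

Choose $T_0$ so that, for $\epsilon=0$, the time-$T_0$ flow takes $q_j$ into $B_{j+1}$, and takes $\{Se_j:1/2\le S\le2\}$ into $B_j$, in both cases with $v=0$ and $|w|\le\ell/2$. These motions involve at most two neurons, so compactness of $[a,1-a]$ gives one $T_0$ for all $n$ and $j$. Define

$$
\Sigma_j=\{x\ge0:\ x_{j+1}=\ell,\ \|x-q_j\|\le d\},
$$

$$
\mathcal K=\{x\ge0:\ 1/2\le S\le2,\ \min_j\|x/S-e_j\|\le d\}.
$$

Let $d$ be small and $n\epsilon\le d$. By Gronwall's inequality, the time-$T_0$ flow takes $\Sigma_j$ into $B_{j+1}$ with $v_0\le Cd$, and its derivative is bounded by $C$. Compose it with $\Pi$. By (A1) and (A2), the resulting map has Lipschitz constant at most $Cd^{\omega-1}$, and its image lies within $Cd^\omega+Cn\epsilon$ of $q_{j+1}$.

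Choose $d$, and then $\nu$, so that these bounds are at most $1/2$ and $d/2$. We obtain contractions $\Sigma_j\to\Sigma_{j+1}$. The fixed point of their composition gives an exponentially stable cycle $L$, which attracts every $\Sigma_j$. The same estimate takes each point of $\mathcal K$ into some $\Sigma_j$. Thus $L$ also attracts $\mathcal K$.

### 3. Strong total input

If $n\epsilon\ge16$, then (4) gives $S\ge3$ eventually. Let $Q=\sum_i x_i^2$. Since $x_i+x_{i-1}\le S$ and $x_ix_{i-1}\le Q/2$, we have $\sum_i x_i^2f_i(x)\le\frac32SQ$. Consequently,

$$
\dot Q\le(2-S)Q+2\epsilon S\le S(2\epsilon-Q/3),
$$

and $\limsup Q\le6\epsilon$. ∎

## Appendix B: Proof of Theorem 2

Differential inequalities for maxima and norms are understood almost everywhere.

### 1. Preliminary results

The first lemma shows that a neuron need only dominate each rival separately. Its share of the total activity may be very small.

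**Lemma 1.** *There are $\eta\in(0,1/24)$ and $K$, depending only on $a$, such that the learner imitates the teacher if, at some time and for some $j$,*

$$
S\ge\tfrac12,\qquad y_i\le\eta y_j\ \ (i\ne j),\qquad \mu\ge K(\sqrt\epsilon+n\epsilon). \tag{B1}
$$

*Proof.* Put $\chi=a/8$ and take $\eta$ sufficiently small compared with $\chi$ and $d$. Put $K=4\eta^{-3/2}$, and decrease $\nu$ so that $K(\sqrt\epsilon+n\epsilon)\le1/12$. Assume for the moment that

$$\epsilon/M^2\le\eta^3. \tag{B2}$$

We show that the dominance in (B1) passes from $j$ to $j+1$, and call this passage a *round*.

*First stage.* Let $r_i=y_i/y_j$ and $d\sigma=y_j\,dt$. Then

$$
\frac{dr_i}{d\sigma}=r_i(r_i+b_{i-1}r_{i-1}-1-b_{j-1}r_{j-1})+\frac{\epsilon}{y_j^2}(1-r_i).
$$

While $r_{j+1}\le\chi$ and $r_i\le\eta$ for $i\ne j,j+1$, we have

$$
\frac{dr_i}{d\sigma}\le-(1-3\chi)r_i+\eta^3,\qquad
\frac a2r_{j+1}<\frac{dr_{j+1}}{d\sigma}\le(1-7\chi)r_{j+1}+\eta^3 .
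$$

The bounds $r_i\le\eta$ thus persist, and $r_{j+1}$ reaches $\chi$ after a time satisfying $e^{(1-7\chi)\sigma}\ge\chi/(2\eta)$. At that moment

$$r_i\le C\eta^{1+\beta}\quad(i\ne j,j+1),\qquad \beta=\frac{1-3\chi}{1-7\chi}\in(1,2).$$

*Second stage.* Now let $r_i=y_i/y_{j+1}$ and $d\sigma=y_{j+1}\,dt$. While $\eta\le r_j\le1/\chi$ and $r_i\le\eta$ for $i\ne j,j+1$,

$$
\frac{d\log r_j}{d\sigma}\le-1+2\eta+\frac{\eta^2}{\chi^2}\le-\Big(1-\frac a2\Big),\qquad
\frac{dr_i}{d\sigma}\le\Big(1-\frac a2\Big)r_i+\frac{\eta^3}{\chi^2}.
$$

Hence $r_j$ reaches $\eta$ after a time satisfying $e^{(1-a/2)\sigma}\le1/(\chi\eta)$. Until then the other ratios are at most $C\eta^\beta<\eta$. This completes the round.

*Growth of the share.* During a round, all neurons except $j,j+1$ are at most $\eta M$. Hence $\varphi\le6\mu^2+3\eta\mu$, and (4) gives

$$
\dot\mu\ge S\mu^2\Big(1-6\mu-3\eta-\frac{4n\epsilon}{\mu}\Big)\ge\frac{S\mu^2}{8}
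\qquad\text{if }16n\epsilon\le\mu\le\frac1{12}.
$$

The lower bound on $\mu$ in (B1) therefore persists. It implies $\epsilon/M^2\le\eta^3/4$, so (B2) never fails and the rounds continue forever. Eventually $\mu\ge1/12$ and $M\ge1/24$.

*Decay of the remaining activity.* In the round starting from $j$, put $Y=\sum_{i\notin\{j,j+1,j+2\}}y_i/M$. For these indices $f_i(y)\le3\eta M$. At late times,

$$
\dot Y\le-\frac M2Y+\frac{n\epsilon}{M}\le-\frac M2(Y-1152\,n\epsilon).
$$

Each round has $\int M\,dt\ge\log(\chi/2\eta)\ge2$, and the change to the next round increases $Y$ by at most $\eta$. Thus at the start of every sufficiently late round, $Y\le2\eta+1152\,n\epsilon$ and

$$\|u-e_j\|\le2(Y+2\eta)\le d.$$

The learner therefore visits $\mathcal K$ at arbitrarily late times.

*Convergence.* The set $\mathcal K$ is compact and lies in the basin of $L$. Since $\gamma\to\alpha$, the learner enters any given neighborhood of $L$ at arbitrarily late times. Near an exponentially stable cycle we can use asymptotic phase and transverse coordinates, in which the phase has speed one and a suitable transverse norm contracts. The learner's vector field differs from the teacher's by $O(\|\gamma-\alpha\|)$, which decays exponentially. Hence its transverse coordinates tend to zero and its phase minus $t$ converges. This is imitation. ∎

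**Lemma 2.** *Let $\epsilon n^2\ge9$. Every learner that enters*

$$\mathcal D=\{1/2\le S\le3/5,\ \mu\le0.45\,n\epsilon\}$$

*converges to one asymptotically stable equilibrium $y^*$ of the network with couplings $\alpha$. At $y^*$ we have $\mu\le2/n$ and $1/2<S<0.55$.*

*Proof.* We have $1/n\le n\epsilon/9$. By decreasing $\nu$ we may assume $n\epsilon\le0.01$ and $n\ge12000$. From (4),

$$
\dot\mu\le3S\mu^2-\frac\epsilon S(n\mu-1), \tag{B3}
$$

$$
\dot S\le-S^2/4\qquad\text{if }S\ge3/5,\ \mu\le0.45\,n\epsilon . \tag{B4}
$$

In $\mathcal D$, when $\mu\ge2/n$, (B3) gives $\dot\mu\le(0.81-5/6)n\epsilon\mu$. Hence $\mathcal D$ is forward invariant, and its orbits enter the forward invariant set $\mathcal D_0=\mathcal D\cap\{\mu\le2/n\}$. This set is compact and convex in the coordinates $(u,S)$.

The derivatives of $u\odot f(u)$ and $\varphi(u)$ have $\ell^1$ operator norms at most $6\mu$. Thus variations of (4) in $\mathcal D_0$ satisfy

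$$
\frac d{dt}\|\delta u\|\le\Big(12S\mu-\frac{n\epsilon}S\Big)\|\delta u\|+(3\mu+8n\epsilon)|\delta S|
\le-\frac{n\epsilon}{15}\|\delta u\|+10n\epsilon|\delta S|,
$$

$$
\frac d{dt}|\delta S|\le-\frac12|\delta S|+\frac5n\|\delta u\| .
$$

The norm $\|\delta u\|+40n\epsilon|\delta S|$ therefore contracts at rate at least $n\epsilon/20$.

For $\gamma=\alpha$ this gives a unique equilibrium in $\mathcal D_0$, which attracts $\mathcal D$. The equation $\dot S=0$ gives $1/2<S<0.55$ there, so the equilibrium is interior to $\mathcal D$. For varying $\gamma$, the distance to it obeys the same contraction inequality with an added term $O(\|\gamma-\alpha\|)$, and hence tends to zero. ∎

The last lemma concerns an open chain with random initial values:

$$
\zeta_j'=\zeta_j(\zeta_j+\bar b_{j-1}\zeta_{j-1})+\bar g,\qquad \zeta_j(0)=\xi_j,\qquad 1\le j\le n, \tag{B5}
$$

with $\zeta_0\equiv0$. The $\xi_j$ are independent and uniform on $[0,1]$. The coefficients $\bar b_j\in[1,2]$ and $\bar g\in[0,10^{-3}]$ are deterministic measurable functions on $[0,3]$. Solutions increase with time and with the initial values, and they may blow up.

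Fix $s\in[0,3]$. Call site $j$ *alive* if $\zeta_1,\dots,\zeta_j$ remain finite on $[0,s]$, and *dead* otherwise. For an alive site put $\bar A_j(s)=\int_0^s\zeta_j$. Given an integer $D\ge1$ and $h\in(0,1/4]$, call $j$ *regular* if $j>D$ and at least one of $\xi_{j-D},\dots,\xi_j$ is at most $1-2h$.

**Lemma 3.** *There is $C_D\ge1$, depending only on $D$, with the following property. For $\lambda_1,\dots,\lambda_k\ge\log(C_D/h)$, the expected number of tuples $j_1<\dots<j_k$ of alive regular sites with $\bar A_{j_l}(s)\ge\lambda_l$ is at most*

$$
\prod_{l=1}^k\frac{2(D+1)^2C_D}{h}\,e^{-\lambda_l}.
$$

The essential feature of this bound is that it does not depend on $n$.

*Proof.* Let $i\le j\le i+D$ and $\xi_{i+1},\dots,\xi_j\ge1/2$. Suppose that $j$ is alive and $\bar A_j(s)\ge1$. On $[0,1/10]$ all components are at most 2, so $s>1/10$.

The variations $v_l=\partial\zeta_l/\partial\xi_i$ satisfy $v_i\ge1$ and $v_l'\ge v_{l-1}/2$ for $i<l\le j$. Thus $v_j(1/10)$ has a positive lower bound depending only on $D$. Furthermore,

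$$
v_j'\ge(2\zeta_j+\bar b_{j-1}\zeta_{j-1})v_j,\qquad
\zeta_j(\sigma)\le2\exp\int_0^\sigma(\zeta_j+\bar b_{j-1}\zeta_{j-1}).
$$

Hence $v_j\ge c_D\zeta_je^{\bar A_j}$ on $[1/10,s]$. Integrating gives $\partial\bar A_j(s)/\partial\xi_i\ge c_D(e^{\bar A_j(s)}-e^{1/5})$, and so

$$
\frac{\partial}{\partial\xi_i}e^{-\bar A_j(s)}\le-\frac1{C_D}.
$$

By monotonicity, this has the following consequence for $\lambda\ge1$.

$(*)$ If $j$ is alive and $\bar A_j(s)\ge\lambda$, then increasing $\xi_i$ by at least $C_De^{-\lambda}$ makes $j$ dead. In particular, with the other coordinates fixed, the values of $\xi_i$ for which $j$ is alive and $\bar A_j(s)\ge\lambda$ have measure at most $C_De^{-\lambda}$.

Now let $\lambda\ge\log(C_D/h)$ and condition on $\xi_1,\dots,\xi_{j_0}$, where $j_0\ge0$. We bound the expected number of alive regular sites $j>j_0$ with $\bar A_j(s)\ge\lambda$. By $(*)$ with $i=j$, the sites $j\le j_0+D$ contribute at most $DC_De^{-\lambda}$.

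For $j>j_0+D$, split the event according to the last index $i\in[j-D,j]$ with $\xi_i\le1-2h$. Fix all coordinates except $\xi_i$, and suppose that the event is possible. By $(*)$, its conditional probability is at most $C_De^{-\lambda}\le h$. Also by $(*)$, every $\xi_i>1-h$ places the first dead site of the chain in $[i,j]$. Averaging over the fixed coordinates beyond $j_0$, we bound the probability of the event by

$$
\frac{C_De^{-\lambda}}{h}\,\mathbb P\big(\text{the first dead site lies in }[j-D,j]\ \big|\ \xi_1,\dots,\xi_{j_0}\big).
$$

There is at most one first dead site. The sum over $i$ and $j$ is therefore at most $(D+1)^2C_De^{-\lambda}/h$.

The total conditional expectation is thus at most $2(D+1)^2C_De^{-\lambda}/h$. The conditions imposed on site $j$ depend only on $\xi_1,\dots,\xi_j$. Applying this bound successively to $j_k,\dots,j_1$ proves the lemma. ∎

### 2. Proof of part (b)

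By Hoeffding's inequality [12], the event

$$\Omega=\{S(0)\ge n/3\}$$

has probability at least $1-e^{-n/18}$. On it, $\mu(0)\le3/n$.

As long as $\mu\le4/n$ and $S\ge3/5$, inequality (B4) applies and gives $\int S\,dt\le4\log(2n)$. By (B3), for large $n$,

$$
\frac1\mu\ge\frac n3-12\log(2n)>\frac n4 .
$$

Thus $S$ reaches $3/5$ before $\mu$ reaches $4/n\le0.45\,n\epsilon$. The learner is then in $\mathcal D$, and Lemma 2 applies. ∎

### 3. Proof of part (a)

We work on $\Omega$ and take $n$ large in terms of $a$. The teacher's trajectory and $\gamma(0)$ are fixed. By (2), each $b_j(t)$ is deterministic and monotone, with total variation at most 1, and

$$\sum_j|\dot b_j|\le\sum_jx_jx_{j+1}\le4. \tag{B6}$$

**Step 1: Removing the global inhibition.** We use the usual integrating factor for replicator equations, whose unconstrained form has hyperbolic growth [13]. Put

$$
r=\exp\int_0^t(2S-1)\,dt',\qquad z=ry,\qquad ds=dt/r,\qquad Z=\sum_i z_i,\qquad m=\max_i z_i .
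$$

With a prime denoting $d/ds$,

$$
z_i'=z_i(z_i+b_{i-1}z_{i-1})+g,\qquad g=\epsilon r^2,\qquad (\log r)'=2Z-r . \tag{B7}
$$

Each $z_i$ increases, so $Z\ge n/3$ and $m\ge1/3$. Since $S\ge1/2$, the function $r$ is nondecreasing and $1\le r\le2Z$. Also,

$$t(s)=2\int_0^sZ-\log r.$$

The inequality $m'\ge m^2$ confines $s$ to $[0,3)$. Moreover, $m\to\infty$ as $t\to\infty$, since otherwise $r$ would be bounded and $s$ unbounded.

Put $R=n^{1/1000}$ and $g_0=10^{-3}$. Let $\tau$ be the first $s$ at which $m=R$ or $g=g_0$, and set $\tau=0$ outside $\Omega$. Define the accumulated activities $A_i(s)=\int_0^sz_i$. On $[0,\tau]$,

$$
A_i\le\int_0^\tau m\le\log(3R),\qquad z_i\le2e^{A_i+2A_{i-1}} . \tag{B8}
$$

**Step 2: The coefficients are nearly deterministic.** Take two initial states in $\Omega$, with solutions $z,\tilde z$, and let $s\le\min(\tau,\tilde\tau)$. Put

$$\Delta(s)=\sup_{[0,s]}\|z-\tilde z\|/n,\qquad m_*=\max(m,\tilde m).$$

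With the constant $\Lambda=1+3\Delta(s)$, we have $\tilde Z\le\Lambda Z$ on $[0,s]$. The function $\psi=\Lambda r^\Lambda$ then satisfies $(\log\psi)'\ge2\tilde Z-\psi$, so $\tilde r\le\psi$. Exchanging the two solutions gives $|\log r-\log\tilde r|\le4\Delta\log n$. Hence

$$
|g-\tilde g|\le8g_0\Delta\log n,\qquad |t-\tilde t|\le2n\int_0^s\Delta+4\Delta\log n . \tag{B9}
$$

Together with (B6) and (B7), this yields

$$
\Delta'\le6m_*\Delta+8m_*^2\int_0^s\Delta+9g_0\Delta\log n .
$$

We have $m_*^2\le m_*'\le4m_*^2$. Therefore $V=\Delta+m_*\int_0^s\Delta$ satisfies $V'\le(12m_*+9g_0\log n)V$, and

$$
\Delta(s)\le(3R)^{12}n^{27g_0}\Delta(0)=3^{12}n^{0.039}\Delta(0).
$$

By (B9), both $g(s)$ and $t(s)/n$ are $n^{-0.95}$-Lipschitz functions of $y(0)$ in $\ell^1$ on the set $\{\tau>s\}$. Extend them to the cube with the same Lipschitz constant.

The Efron–Stein inequality [12] implies that a function of $n$ independent variables has variance at most $nc^2$ if changing any one variable changes it by at most $c$. Each extension thus has variance at most $n^{-0.9}$.

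Let $\bar g(s)$ and $\bar t(s)$ be the conditional means of $g(s)$ and $t(s)$ given $\tau>s$, or zero if that event is null. Conditional means minimize the squared error on that event. By Fubini's theorem and Markov's inequality, with probability at least $1-6n^{-0.1}$,

$$
\int_0^\tau\big[(g-\bar g)^2+(t-\bar t)^2/n^2\big]\,ds\le n^{-0.8}. \tag{B10}
$$

From now on we work on this event.

Put $\bar b_j(s)=b_j(\bar t(s))$. By (B10), the times $s$ with $|t-\bar t|>n^{3/4}$ have measure at most $n^{-0.3}$. By (B7), those with $r<n/3$ have measure at most $3\log n/n$. At all other times $ds\le3\,dt/n$, and monotonicity gives

$$|b_j(t)-\bar b_j|\le|b_j(t+n^{3/4})-b_j(t-n^{3/4})|,$$

where $b_j$ is extended as a constant to $t<0$. The right side has $t$-integral at most $2n^{3/4}$. Consequently,

$$
\int_0^\tau\big(|g-\bar g|+|b_j-\bar b_j|\big)\,ds\le n^{-1/5}\qquad\text{for all }j. \tag{B11}
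$$

**Step 3: Cutting the ring.** Let $\hat z$ solve the first equation of (B7) with coefficients $\bar b,\bar g$ and initial value $y(0)$. While $\max_i|z_i-\hat z_i|\le1$, the relevant Lipschitz constant in the maximum norm is at most $6(m+1)$. Thus (B8), (B11), and Gronwall's inequality give, on all of $[0,\tau]$,

$$\max_i|z_i-\hat z_i|\le CR^8n^{-1/5}\le n^{-1/6}.$$

Cut the ring at any link and number the sites from the cut. This gives a chain (B5) with $\xi=y(0)$. By comparison, $\zeta_i\le\hat z_i$, so all sites are alive for $s\le\tau$.

Put $p_i=\hat z_i-\zeta_i$ and $p_0=\hat z_n$. Then $p_i(0)=0$ and $p_i'\le(m+1)(4p_i+2p_{i-1})$ for $i\ge1$. Gronwall's inequality gives

$$
\max_{0\le i\le n}2^ip_i\le(R+1)\exp\Big(8\int_0^\tau(m+1)\Big)\le CR^9 .
$$

Hence $p_i\le n^{-1/6}$ outside the first $\lceil\log_2n\rceil$ sites, which we call the *initial arc*.

Consider the grid of multiples of $1/R$ in $[0,3]$, and let $s_*$ be its last point not exceeding $\tau$. Since $z_j\le R$, every site outside the initial arc satisfies

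$$
A_j(\tau)-2\le\bar A_j(s_*)\le\log(3R)+1 . \tag{B12}
$$

The chain has deterministic coefficients. We may therefore apply Lemma 3 at each grid time under the original product measure, and take a union bound over the at most $3R+1$ grid times.

**Step 4: The mean activity stays bounded.** Fix one cut and take $D=3$. Consider the integers $\lambda$ with $\log(4C_3)\le\lambda\le\log(3R)$, and for each of them put $h=C_3e^{-\lambda}$.

At a given grid time, the expected number of alive regular sites with $\bar A_j\ge\lambda$ is at most 32, by Lemma 3. The number of irregular sites has mean at most $3+n(2h)^4$ and variance at most $7n$. By the Markov and Chebyshev inequalities, the following holds with probability at least $1-n^{-0.4}$, for all these levels and all grid times: the first count is at most $n^{3/4}$, and the second exceeds its mean by at most $n^{3/4}$.

On this event, (B12) gives

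$$
\#\{j:A_j(\tau)\ge\lambda+2\}\le Cne^{-4\lambda}+3n^{3/4}
$$

for all integers $\lambda\ge0$, with an absolute constant $C$. By (B8) and Hölder's inequality,

$$
Z(\tau)\le2\sum_je^{3A_j(\tau)}\le C'n+C'R^3n^{3/4}\le C_0n, \tag{B13}
$$

where $C_0\ge1$ is absolute.

We now set $c_0=g_0/(8C_0^2)$. Then $g(\tau)\le4\epsilon Z(\tau)^2<g_0$. The stopping must therefore be caused by $m(\tau)=R$.

**Step 5: The leaders accumulate little activity.** Put $\theta=a\eta/50$ and $k=\lceil20/\theta\rceil$. We claim that, outside an event of probability at most $R^{-\theta}$,

$$
\sum_{j\in J}A_j(\tau)\le(1+4\theta)\log R\qquad\text{whenever }|J|\le k. \tag{B14}
$$

Fix $k+1$ cuts with disjoint initial arcs. Put $h=R^{-\theta/k}$, and choose $D=D(a)$ so that $n(2h)^{D+1}\le1/n$ for large $n$. Except with probability $(k+1)/n$, all sites outside the initial arc are regular in each of these chains.

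Suppose that (B14) fails for some $J$, and choose a chain whose initial arc misses $J$. For $j\in J$ put $\lambda_j=\lfloor\bar A_j(s_*)\rfloor$, and discard the sites with $\lambda_j<\log(C_D/h)$. By (B12), the remaining levels have sum at least

$$
(1+4\theta)\log R-3k-k\log(C_D/h)=(1+3\theta)\log R-O(1).
$$

For a fixed chain, grid time, and ordered list of levels, Lemma 3 bounds the probability that such sites exist by $Ch^{-k}R^{-1-3\theta}=CR^{-1-2\theta}$. There are $O(R\log^kR)$ choices in total. This proves the claim.

**Step 6: One neuron becomes dominant.** Assume (B13), (B14), and $m(\tau)=R$. The rest of the argument is deterministic. Let

$$J=\{i:z_i(\tau)\ge R^\theta\}.$$

By (B8), each $i\in J$ has $\max(A_i(\tau),A_{i-1}(\tau))\ge(\theta/4)\log R$. By (B14), at most $8/\theta$ sites have accumulated activity this large. Hence $|J|\le16/\theta\le k$.

Put $P=\sum_{i\in J}z_i$. Since $P(0)\le k$ and $P(\tau)\ge R$, there is a time $s_1<\tau$ with $P(s_1)=R^{2\theta}$. On $[s_1,\tau]$ we have $m\ge R^{2\theta}/k$.

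Suppose that the second largest component exceeds $\eta m$ throughout $[s_1,\tau]$. For large $n$, the two largest components then both exceed $R^\theta$, so both indices belong to $J$. It follows that $P\ge(1+\eta)m$ and

$$
\sum_{\substack{i<l\\ i,l\in J}}z_iz_l\ge\frac{P(P-m)}2\ge\frac{\eta P^2}4 .
$$

Components outside $J$ stay below $R^\theta$, and $b_i\le2-a$. Thus (B7) gives

$$
P'\le P^2-\frac{a\eta}4P^2+2R^\theta P+k\le\Big(1-\frac{a\eta}8\Big)P^2\le(1-6\theta)P^2 .
$$

Divide by $P$, integrate, and use (B14):

$$
(1-2\theta)\log R\le\log\frac{P(\tau)}{P(s_1)}\le(1-6\theta)(1+4\theta)\log R .
$$

This is impossible, because $(1-6\theta)(1+4\theta)<1-2\theta$.

Hence, at some time in $[s_1,\tau]$, some $j$ satisfies $y_i\le\eta y_j$ for all $i\ne j$. At that time $S\ge1/2$, and (B13) gives, for large $n$,

$$
\mu=\frac mZ\ge\frac{R^{2\theta}}{kC_0n}\ge\frac{2K}n\ge K(\sqrt\epsilon+n\epsilon).
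$$

By Lemma 1, the learner imitates the teacher. The excluded events have total probability at most

$$
e^{-n/18}+6n^{-0.1}+n^{-0.4}+R^{-\theta}\le n^{-\kappa},\qquad \kappa=\theta/2000 .\qquad\blacksquare
$$

## Appendix C: Proof of Theorem 3

At $y^*$ we have $1/2<S<0.55$ and $\mu\le2/n\le2n\epsilon/9$.

If $I\le n\epsilon/10$, the state after the cue has $S\le3/5$ and

$$\mu\le2/n+2I\le0.45\,n\epsilon.$$

It lies in $\mathcal D$, so it returns to $y^*$ by Lemma 2.

Now let $K_1n\epsilon\le I\le1$. After the cue, $y_j\ge9K_1/n$, while $y_i\le2/n$ for $i\ne j$. Since $n\epsilon\ge3\sqrt\epsilon$, we also have

$$\mu\ge I/2\ge\tfrac38K_1(\sqrt\epsilon+n\epsilon).$$

For $K_1=\max(1/\eta,3K)$, condition (B1) holds, and Lemma 1 gives imitation. ∎
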